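\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}[1]{\|#1\|_F}

\begin{document}

\title{Span-Restricted Block-Randomized Methods for Tensor Ring Decomposition and Their Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
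\maketitle

\begin{abstract}
Block-randomized stochastic gradient methods for tensor ring (TR) decomposition are known to drive the lower limit of the expected gradient norm to zero, provided that the iterates stay bounded. We give a scaled method that confines each core to the span of its initial value and the fibers read so far. Its squared scaled gradient norms are summable, with no assumption on the data, the initial cores or the iterates. For a tensor of fixed order $N$, mode size $I$ and TR-rank $R$, it finds an $\eps$-stationary point after reading $\widetilde O(IR^2\eps^{-2}+R^4\eps^{-6})$ entries, whereas the standard analysis of fiber sampling gives $O(IR^2\eps^{-4})$. We prove that every algorithm needs $\Omega(\min\{I^N,IR^2\eps^{-2}\})$ entries, so the bound is optimal up to logarithmic factors once $I\ge R^2\eps^{-4}$. One variant has running time with leading term $\widetilde O(IR^4\eps^{-2})$. Another, given a rough estimate of the initial error, reads $\widetilde O(IR^3\eps^{-3})$ entries for every $I$.

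\medskip\noindent\textbf{Keywords} Tensor ring decomposition $\cdot$ Scaled stochastic gradient $\cdot$ Leverage scores $\cdot$ Sample complexity $\cdot$ Lower bound

\noindent\textbf{Mathematics Subject Classification} 15A69 $\cdot$ 68W20 $\cdot$ 90C26
\end{abstract}

\section{Introduction}

Multi-way data sets are often too large to be read even once, so a basic question about any tensor model is how many entries are needed to fit it. We study this question for tensor ring (TR) decomposition \cite{zhao}. Cores $\G_n\in\R^{R_n\times I_n\times R_{n+1}}$, with $R_{N+1}=R_1$ and lateral slices $\G_n(i)$, define the tensor
\[
\TR(\Y)(i_1,\dots,i_N)=\tr\big(\G_1(i_1)\cdots\G_N(i_N)\big),\qquad \Y=(\G_1,\dots,\G_N).
\]
Given $\X\in\R^{I_1\times\cdots\times I_N}$ with $N\ge2$, the task is to minimize
\[
f(\Y)=\tfrac12\fn{\TR(\Y)-\X}^2 .
\]
Throughout, $I=\max_n I_n$ and $r=\max_n R_nR_{n+1}$.

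One family of randomized methods samples the subproblems of alternating least squares (ALS). Malik and Becker \cite{mb} did this with estimated leverage scores, and Malik, Bharadwaj and Murray \cite{mbm} with exact ones. With exact scores, about $r\eps^{-2}$ fibers solve one subproblem to relative error $\eps^2$. These guarantees concern a single update, and new fibers are read for the next one.

A second family uses stochastic gradients. Building on the block-randomized scheme of Fu et al.\ \cite{fu} and on scaled gradient descent \cite{tong}, Yu, Li and Zhou \cite{ylz} introduced TR-BRSGD and TR-ScaledBRSGD. Their convergence theorems assume Robbins--Monro step sizes and bounded iterates, and state, respectively,
\begin{equation}\label{eq:old}
\liminf_{t\to\infty}\E\fn{\nabla f(\Y^t)}^2=0,\qquad
\liminf_{t\to\infty}\E\fn{(H^t)^{-1/2}\nabla f(\Y^t)}^2=0,
\end{equation}
where $H^t$ is the block diagonal of the Hessian. The second statement also assumes that the Hessian blocks are bounded by the identity. Neither gives a rate.

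Rates are available for related problems. For CP decomposition, stochastic mirror descent has a $T^{-1/2}$ rate \cite{pu}. Variance reduction gives $O(\eps^{-2})$ iterations for CP and block term decompositions \cite{lwcx,lwc}, but the constants depend on smoothness bounds and on the total number of fibers. For general smooth objectives, the optimal stochastic gradient complexities that do not depend on the size of the data are $\eps^{-4}$ and, under mean-squared smoothness, $\eps^{-3}$ \cite{arj,spider}. The TR objective is neither globally smooth nor coercive, so these results do not apply to it directly. Boundedness of stochastic gradient iterates was recently proved for regularized deep linear networks \cite{ngue}.

In this paper we strengthen the scaled statement in \eqref{eq:old} to a nearly optimal complexity bound that needs none of its assumptions. Our method, TR-SpanBRSGD, keeps the random choice of a mode, the leverage sampling and the scaling. However, it uses the sampled fibers only to enlarge a search space for the core. The gradient within that space is estimated from single entries, whose number can be bounded independently of $I$. The key result is that the space misses little of the gradient over the entire run, although the subproblems depend on the earlier samples. For fixed $N$, the method reaches an $\eps$-stationary point after reading
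\[
O\big((Ir\eps^{-2}+r^2\eps^{-6})\log^2(2r/\eps)\big)
\]
entries, and we prove a lower bound that matches the first term up to the logarithm. Thus, for $I\ge r\eps^{-4}$, the whole nonconvex optimization needs about as much data as one sampled ALS update. We are not aware of an earlier bound for this problem that improves on $\eps^{-4}$ without depending on the number of fibers or on the conditioning of the iterates.

Several ingredients have precedents. Approximation within the span of sampled columns goes back to Frieze, Kannan and Vempala \cite{fkv}, and Krishnamurthy and Singh \cite{ks} grow such spans to complete incoherent low-rank tensors. Our span lemma combines Tropp's trace-exponential supermartingale \cite{tropp}, in a dimension-free form like that of \cite{minsker}, with a cumulative-ratio bound of the kind used in \cite{xie}. Matrix martingales were applied to online row sampling in \cite{cmp}.

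Section~\ref{sec:pre} fixes the notation and lists the tools we cite. Section~\ref{sec:methods} contains the methods and their guarantees, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:end} some open questions. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $J_n=\prod_{k\ne n}I_k$, and let $X_{[n]}\in\R^{I_n\times J_n}$ have the mode-$n$ fibers of $\X$ as its columns. Let $G_n\in\R^{I_n\times R_nR_{n+1}}$ have the vectorized slices of $\G_n$ as its rows. The \emph{subchain matrix} $A_n\in\R^{J_n\times R_nR_{n+1}}$ has as its rows the vectorized transposes of the products
\[
\G_{n+1}(i_{n+1})\cdots\G_N(i_N)\G_1(i_1)\cdots\G_{n-1}(i_{n-1}).
\]
It does not depend on $G_n$, and $\TR(\Y)_{[n]}=G_nA_n^\top$. With $E_n=G_nA_n^\top-X_{[n]}$, we have
\[
f=\tfrac12\fn{E_n}^2,\qquad \nabla_{G_n}f=E_nA_n,\qquad
H=\operatorname{diag}\big(A_n^\top A_n\otimes\Id_{I_n}\big)_{n=1}^N .
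\]
A superscript $t$ denotes the value at iteration $t$, and $f_0=f(\Y^0)$. The notation $\widetilde O$ hides logarithmic factors.

\begin{definition}[Leverage Scores]
If the columns of $Q$ are an orthonormal basis of $\range(A)$, the leverage scores of $A$, or of its range, are $\ell_j(A)=\|Q(j,:)\|_2^2$. They sum to $\rank(A)$.
\end{definition}

\begin{definition}[Stationarity]\label{def:stat}
Let $Q_n$ be an orthonormal basis of $\range(A_n)$, and put
\[
S(\Y)=\fn{(H^\dagger)^{1/2}\nabla f(\Y)}^2=\sum_{n=1}^N\fn{E_nQ_n}^2 .
\]
For $0<\eps\le1$, we call $\Y$ \emph{$\eps$-stationary} if $S(\Y)\le\eps^2f_0$ and $f(\Y)\le2f_0$.
\end{definition}

The two expressions for $S$ agree by the singular value decomposition of $A_n$. When $H$ is invertible, $S$ is the scaled quantity in \eqref{eq:old}. Its $n$-th term is twice the decrease in $f$ that an exact ALS update of the $n$-th core would achieve. The condition on $f$ prevents an algorithm from discarding a good initial fit and returning zero cores.

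One can compute $A_n^\top A_n$ and sample from the leverage scores of $A_n$ in time polynomial in $N,I,r$, without forming $A_n$ or reading $\X$ \cite{mbm}. We also use three known results.

\begin{lemma}[Consequence of Lieb's Theorem \cite{tropp}]\label{lem:lieb}
For a fixed symmetric matrix $W$ and a bounded random symmetric matrix $V$, we have $\E\tr\exp(W+V)\le\tr\exp(W+\log\E e^V)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem II.13]{ds}}]\label{lem:gauss}
For an $m\times k$ standard Gaussian matrix with $m\ge k$ and $x>0$, each of the events $\sigma_{\min}<\sqrt m-\sqrt k-x$ and $\sigma_{\max}>\sqrt m+\sqrt k+x$ has probability at most $e^{-x^2/2}$.
\end{lemma}

\begin{lemma}[Stable Median {\cite[Theorem 1.3]{fs}}]\label{lem:median}
Let $\Theta\subset\R$ be finite, $k\ge1$ and $0<\beta\le1/2$. There is a mechanism that holds
$K=O\big(\sqrt{k\log(1/\beta)}\log(|\Theta|k/\beta)\big)$
independent copies of a random variable $\omega$ and answers $k$ queries. Each query is a $\Theta$-valued function $\varphi$, may depend on the earlier answers, and is evaluated only at the $K$ copies. With probability at least $1-\beta$, every answer $a$ satisfies $\Pr(\varphi(\omega)\le a)>1/4$ and $\Pr(\varphi(\omega)\ge a)>1/4$, where $\omega$ is a fresh copy.
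\end{lemma}

\section{Proposed Methods}\label{sec:methods}

Each iteration below draws a mode $n=n_t$ uniformly and changes only the $n$-th core. We write $G,A,Q,E$ for the current matrices of that mode.

\subsection{Scaled BRSGD with the exact Gram matrix}

We begin with the bound that is available when fibers are used in the usual way. Draw $j_1,\dots,j_b$ independently from a distribution $q$ with $q(j)\ge\beta\ell_j(A)/r$ for a constant $\beta>0$. The leverage-based distribution of \cite{mb,ylz} is of this kind. Then update
\begin{equation}\label{eq:plain}
G\leftarrow G-\alpha_t\Big(\frac1b\sum_{l=1}^b\frac{E(:,j_l)A(j_l,:)}{q(j_l)}\Big)(A^\top A)^\dagger .
\end{equation}
This is TR-ScaledBRSGD with its sampled Gram matrix replaced by the exact one.

\begin{proposition}\label{prop:plain}
For every $\X$, $\Y^0$, $b\ge1$ and step sizes $\alpha_t\in(0,1]$, the iteration \eqref{eq:plain} satisfies
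\[
\sum_{t<T}\alpha_t\,\E S(\Y^t)\le2Nf_0\exp\Big(\frac r{\beta b}\sum_{t<T}\alpha_t^2\Big).
\]
In particular, $\liminf_t\E S(\Y^t)=0$ if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{proposition}

This removes the boundedness assumptions, but the rate is slow. Even with $\beta=1$ and the best constant step size, the bound requires $bT$ of order $N^2r\eps^{-4}$ to bring the average of $\E S$ below $\eps^2f_0$. That amounts to $N^2Ir\eps^{-4}$ entries.

\subsection{Span-restricted BRSGD for TR decomposition}

A fiber costs $I_n$ entries, so we want it to remain useful after the subproblem has changed. Reusing it in a gradient estimate would create a bias. Algorithm~\ref{alg:span} instead adds it to an orthonormal basis $U_n$ and estimates the gradient within $\range(U_n)$ from fresh entries.

\begin{algorithm}[ht]
\caption{TR-SpanBRSGD}\label{alg:span}
\begin{algorithmic}[1]
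\Require $\X$, initial cores $\Y^0$, fiber batch sizes $b_t\ge1$, tolerances $\delta_t>0$
\State For each $n$, let $U_n$ be an orthonormal basis of $\range(G_n^0)$
\For{$t=0,1,\dots$}
\State Draw $n$ uniformly and put $\rho=\rank(A)$; if $\rho=0$, go to the next iteration
\State Draw $b_t$ independent indices $j$ with probabilities $\ell_j(A)/\rho$
\State Read the fibers $X_{[n]}(:,j)$ and extend $U=U_n$ by orthonormalizing them\label{line:extend}
\State Put $d=\rank(U)$; if $d=0$, go to the next iteration
\State Draw $s=\lceil d\rho/\delta_t\rceil$ independent pairs $(i_l,j_l)$ from $p(i,j)=\ell_i(U)\ell_j(A)/(d\rho)$
\State Read these entries and form the sparse matrix
$\widehat E=\dfrac1s\displaystyle\sum_{l=1}^s\frac{E(i_l,j_l)}{p(i_l,j_l)}e_{i_l}e_{j_l}^\top$
\State $G\leftarrow G-UU^\top\widehat EA(A^\top A)^\dagger$
\EndFor
\end{algorithmic}
\end{algorithm}

With $U$ taken after line~\ref{line:extend}, split the scaled block gradient $EQ$ by setting
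\[
B_t=U^\top EQ,\qquad D_t=\fn{(\Id-UU^\top)EQ}^2 .
\]
Since the mode is uniform,
\begin{equation}\label{eq:split}
\E S(\Y^t)=N\,\E\big[\fn{B_t}^2+D_t\big].
\end{equation}
The first part is controlled by the decrease of $f$.

\begin{lemma}[Descent]\label{lem:descent}
If $\delta=\sum_t\delta_t<\infty$, then $\E\sup_tf(\Y^t)\le e^\delta f_0$ and $\sum_t\E\fn{B_t}^2\le2e^\delta f_0$.
\end{lemma}

A separate variance bound for each iteration would give $\E D_t=O(rf_0/b_t)$. The next lemma shows that, for a constant batch size, the \emph{sum} over all iterations obeys this bound up to logarithms. It requires no relation between successive subproblems, which is why no condition number appears in our results.

\begin{lemma}[Span Lemma]\label{lem:span}
Fix $Z\in\R^{m\times J}$ and integers $b_0,\dots,b_{T-1}\ge1$ with sum $M$. In round $t$, a vector $q_t\ge0$ with $\sum_jq_t(j)\le1$ is chosen, depending arbitrarily on the past. Then $b_t$ independent trials are made. Each selects column $j$ with probability $q_t(j)$, and no column with the remaining probability. Let $\Pi_t$ project onto the orthogonal complement of all columns selected in rounds $0,\dots,t$. If random matrices $V_t$ satisfy $\|V_t(j,:)\|_2^2\le b_tq_t(j)$ for all $j$, then
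\[
\E\sum_{t<T}\fn{\Pi_tZV_t}^2\le2\ln^2(10M)\,\fn Z^2 .
\]
\end{lemma}

For a target accuracy $\eps$, we use the parameters
\begin{equation}\label{eq:par}
T=\lceil20N\eps^{-2}\rceil,\qquad b=\min\{k\ge1:\ k\ge200Nr\ln^2(10kT)\},\qquad M=bT,
\end{equation}
where $k$ ranges over the integers. Thus $M=O(N^2r\eps^{-2}\log^2(Nr/\eps))$. The two lemmas yield our main result.

\begin{theorem}\label{thm:main}
Let $\X$, the TR-ranks and $\Y^0$ be arbitrary. Algorithm~\ref{alg:span} has the following properties.
\begin{enumerate}
\item[(a)] For any $T$, any constant batch size $b_t=b$, and $\sum_{t<T}\delta_t\le\delta$,
\[
\frac1T\sum_{t<T}\E S(\Y^t)\le\frac{Nf_0}T\Big(2e^\delta+\frac{4Nr\ln^2(10bT)}b\Big).
\]
\item[(b)] If $b_t=\lceil Nr\ln^4(10Nr(t+1))\rceil$ and $\sum_t\delta_t\le\delta$, then
\[
\sum_{t=0}^\infty\E S(\Y^t)\le(2e^\delta+40)Nf_0 .
\]
Hence $S(\Y^t)\to0$ almost surely and in mean, and $\min_{t<T}\E S(\Y^t)=o(1/T)$.
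\item[(c)] With the parameters \eqref{eq:par} and $\delta_t=1/(10T)$, an iterate chosen uniformly from $\Y^0,\dots,\Y^{T-1}$ is $\eps$-stationary with probability at least $3/4$. The run reads at most $M$ fibers and $O(rT^2\min\{I,M\})$ further entries. In total it reads
\[
O\Big(N^2r\eps^{-2}\log^2(Nr/\eps)\,\big(I+N^2r\eps^{-4}\big)\Big)\quad\text{entries}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\fn{\nabla f}^2\le\|H\|_2\,S$. So if the iterates are uniformly bounded, as assumed in \cite{ylz}, part (b) also gives $\sum_t\E\fn{\nabla f(\Y^t)}^2<\infty$. Note that the entry batches in (b) grow with $t$. Part (c) accounts for every entry read.
\end{remark}

\subsection{Two variants}

Algorithm~\ref{alg:span} runs in polynomial time, but keeping the bases orthonormal can cost $IM^2$ operations. This can be avoided. A small random perturbation makes the stored fibers a well-conditioned basis, and all the remaining linear algebra can then be done on sampled rows. We count real arithmetic operations and uniform or Gaussian draws at unit cost.

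\begin{theorem}\label{thm:time}
Let $M$ be as in \eqref{eq:par}. For all $\X$ and $\Y^0$, the variant in Appendix~\ref{app:time} returns an $\eps$-stationary point with probability at least $3/4$. It reads at most $MI+L$ entries and performs $O(MIr)+L$ operations, where $L=(Nr\eps^{-1}\log(2I))^{O(N)}$.
\end{theorem}

When the modes are short, the bases soon fill the whole space and the restriction saves nothing. In that range we reuse the entries themselves and control the resulting bias with Lemma~\ref{lem:median}. Protecting a randomized estimator against adaptive inputs in this way is an idea from \cite{fs,hkmms}.

\begin{theorem}\label{thm:reuse}
Fix $N$, and suppose that bounds $0<\nu_-\le\sqrt{2f_0}\le\nu_+$ are known. For all mode sizes, the variant in Appendix~\ref{app:reuse} returns an $\eps$-stationary point with probability at least $2/3$. The expected number of distinct entries it reads is $\widetilde O(Ir^{3/2}\eps^{-3})$, where the hidden factor is polylogarithmic in $I$, $r$, $1/\eps$ and $\nu_+/\nu_-$.
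\end{theorem}

\section{A Lower Bound}\label{sec:lower}

We now show that the term $Ir\eps^{-2}$ cannot be improved. The algorithm may choose its entries adaptively, may know $f_0$, and may use unlimited computation. The proof constructs initial cores for which every $\eps$-stationary point approximately solves one fixed least squares problem. The remaining step is a mean estimation argument, in the spirit of the lower bounds for active regression \cite{cp}.

\begin{theorem}\label{thm:lower}
Let $N\ge3$ and $0<\eps\le1/3$. Let all TR-ranks equal $R$ and all mode sizes equal $I\ge\max\{R^2,100\}$. There are initial cores $\Y^0$ and a finite family of tensors, all with the same $f_0$, with the following property. Any randomized algorithm that reads at most
\[
\tfrac1{32}\min\{I^N,\ IR^2\eps^{-2}\}
\]
entries fails, on some member of the family, to return an $\eps$-stationary point with probability greater than $1/3$.
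\end{theorem}

In this setting, for fixed $N$ and $I\ge R^2\eps^{-4}$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the sample complexity to be $IR^2\eps^{-2}$ up to a factor $O(\log^2(R/\eps))$.

\section{Concluding Remarks}\label{sec:end}

Restricting the scaled stochastic gradient to the span of the sampled fibers gives unconditional convergence guarantees for TR decomposition and, for large modes, nearly optimal sample complexity. The proof of Theorem~\ref{thm:main} uses only that each unfolding has the form $G_nA_n^\top$ with $A_n$ independent of $G_n$. It therefore also covers CP and tensor train decompositions.

Our bounds do not match when $I\ll r\eps^{-4}$, where Theorem~\ref{thm:reuse} exceeds $Ir\eps^{-2}$ by a factor $\widetilde O(\sqrt r/\eps)$. The optimal dependence on $N$ is also open. Like \eqref{eq:old}, our results concern stationarity and not global optimality. We have not tested the methods numerically.

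\appendix
\section*{Appendix}
\section{Proofs}

We use repeatedly that $A(A^\top A)^\dagger A^\top=QQ^\top$.

\subsection{Proof of Proposition~\ref{prop:plain}}

Condition on the past and on the mode. The new residual is $E-\alpha_t\widehat BQ^\top$, where $\widehat B=b^{-1}\sum_lE(:,j_l)Q(j_l,:)/q(j_l)$. Put $\theta=r/(\beta b)$. Then $\E\widehat B=EQ$ and
\[
\E\fn{\widehat B-EQ}^2\le\frac1b\sum_{j:\,q(j)>0}\frac{\|E(:,j)\|_2^2\,\ell_j(A)}{q(j)}\le2\theta f(\Y^t).
\]
Expanding the squared norm of the new residual and averaging over the mode gives
\[
\E f(\Y^{t+1})\le(1+\theta\alpha_t^2)\,\E f(\Y^t)-\frac{\alpha_t(1-\alpha_t/2)}N\,\E S(\Y^t).
\]
Divide by $\prod_{k\le t}(1+\theta\alpha_k^2)$ and sum over $t<T$. The claim follows from $f\ge0$, $1-\alpha_t/2\ge1/2$ and $1+x\le e^x$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Put $\widehat B_t=U^\top\widehat EQ$, with $\widehat B_t=B_t=0$ in a skipped iteration. The new residual is $E-U\widehat B_tQ^\top$. Since $E-UB_tQ^\top$ is orthogonal to every matrix $UCQ^\top$,
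\begin{equation}\label{eq:pyth}
2f(\Y^{t+1})=2f(\Y^t)-\fn{B_t}^2+\fn{\widehat B_t-B_t}^2 .
\end{equation}
Condition on everything that precedes the entry batch. Pairs with $p(i,j)=0$ do not contribute to $B_t$, so $\widehat B_t$ is unbiased, and
\[
\E\fn{\widehat B_t-B_t}^2\le\frac1s\sum_{p(i,j)>0}\frac{E(i,j)^2\ell_i(U)\ell_j(A)}{p(i,j)}\le\frac{d\rho}s\fn E^2\le2\delta_tf(\Y^t).
\]
Define the nondecreasing process $\Psi_t=f_0+\frac12\sum_{k<t}\fn{\widehat B_k-B_k}^2$. By \eqref{eq:pyth},
\begin{equation}\label{eq:psi}
\Psi_t=f(\Y^t)+\tfrac12\sum_{k<t}\fn{B_k}^2 .
\end{equation}
In particular $f(\Y^t)\le\Psi_t$, so $\E\Psi_{t+1}\le(1+\delta_t)\E\Psi_t$. Monotone convergence gives $\E\sup_t\Psi_t\le e^\delta f_0$, and both claims follow from \eqref{eq:psi}. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

Delete the zero columns, treating the selection of such a column as no selection, and scale so that $\fn Z=1$. Let $z_j$ be the columns and $y_j=z_j/\|z_j\|_2$. Number the trials $k=1,\dots,M$. Let $x_k=y_j$ if trial $k$ selects column $j$, and $x_k=0$ if it selects none. Let $\Sigma_k$ be the conditional expectation of $x_kx_k^\top$ given everything before trial $k$. In round $t$ it equals $\sum_jq_t(j)y_jy_j^\top$, so $\tr\Sigma_k\le1$.

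\emph{Step 1: a bound that holds at all times.} Put $c=1-e^{-1}$ and
\[
W_k=\sum_{l\le k}(c\Sigma_l-x_lx_l^\top),\qquad \lambda=\max_{0\le k\le M}\lambda_{\max}(W_k)\ge0 .
\]
Since $\|x_k\|_2\in\{0,1\}$, we have $\exp(-x_kx_k^\top)=\Id-cx_kx_k^\top$. Its conditional mean has logarithm $\log(\Id-c\Sigma_k)\preceq-c\Sigma_k$. By Lemma~\ref{lem:lieb} and the monotonicity of the trace exponential, $\tr\exp W_k$ is a supermartingale.

Let $\phi(x)=e^x-1-x\ge0$. The conditional mean of $\tr W_k-\tr W_{k-1}$ is $-e^{-1}\tr\Sigma_k\ge-e^{-1}$. Hence $\tr\phi(W_k)+(M-k)/e$ is a nonnegative supermartingale with initial value $M/e$. For $x\ge2$, the function $\phi$ is increasing and $\phi(x)\ge e^x/2$. The maximal inequality therefore gives $\Pr(\lambda\ge x)\le Me^{-x}$ for $x\ge2$. Integrating, $\E\lambda\le2+\ln M+e^{-2}$, and so
\begin{equation}\label{eq:lam}
\E(1+\lambda/c)\le2\ln(10M).
\end{equation}

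\emph{Step 2: a pathwise bound for the sum.} Define
\[
w_t(j)=\|z_j\|_2^2+\sum_{u\le t}b_uq_u(j),\qquad w_{-1}(j)=\|z_j\|_2^2 .
\]
Let $K_t$ have columns $\sqrt{w_t(j)}\,y_j$, and let $k$ be the last trial of round $t$. Then $K_tK_t^\top=ZZ^\top+\sum_{l\le k}\Sigma_l$. Since $\Pi_tx_l=0$ for $l\le k$,
\[
\Pi_tK_tK_t^\top\Pi_t=\Pi_t\big(ZZ^\top+W_k/c\big)\Pi_t\preceq(1+\lambda/c)\,\Id .
\]
Now $ZV_t$ is the product of $K_t$ and the matrix with rows $\|z_j\|_2V_t(j,:)/\sqrt{w_t(j)}$. Therefore
\[
\fn{\Pi_tZV_t}^2\le(1+\lambda/c)\sum_j\|z_j\|_2^2\,\frac{w_t(j)-w_{t-1}(j)}{w_t(j)} .
\]
The last fraction is at most $\ln(w_t(j)/w_{t-1}(j))$. Sum over $t$ and apply Jensen's inequality with the weights $\|z_j\|_2^2$, which sum to one:
\[
\sum_{t<T}\fn{\Pi_tZV_t}^2\le(1+\lambda/c)\sum_j\|z_j\|_2^2\ln\frac{w_{T-1}(j)}{\|z_j\|_2^2}\le(1+\lambda/c)\ln(1+M).
\]
Taking expectations and using \eqref{eq:lam} finishes the proof. \qed

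\subsection{Proof of Theorem~\ref{thm:main}}

Fix a mode $n$ and put $Z=E_n^0$, so that $\fn Z^2=2f_0$. By induction, $\range(U_n)$ contains the ranges of $G_n^0$ and of the current $G_n$. Hence
\begin{equation}\label{eq:out}
(\Id-U_nU_n^\top)E_n^t=-(\Id-U_nU_n^\top)X_{[n]}=(\Id-U_nU_n^\top)Z .
\end{equation}
It also contains the sampled fibers, and thus the corresponding columns of $Z$.

Apply Lemma~\ref{lem:span} with $q_t(j)=\ell_j(A)/\rho$ and $V_t=\sqrt{b_t/r}\,Q$ when $n_t=n$ and $\rho>0$, and with $q_t=0$, $V_t=0$ otherwise. Its hypothesis holds because $\rho\le r$. Summing over the modes, we obtain for every $T$
\begin{equation}\label{eq:D}
\E\sum_{t<T}b_tD_t\le4Nr\ln^2\Big(10\sum_{t<T}b_t\Big)f_0 .
\end{equation}

(a) Combine \eqref{eq:split}, Lemma~\ref{lem:descent} and \eqref{eq:D}.

(b) Let $a_k=\ln(10Nr2^k)\ge\ln20+k\ln2$. For $t+1<2^{k+1}$ we have $b_t\le32Nra_k^4$. So the logarithm in \eqref{eq:D}, for $T=2^{k+1}-1$, is at most $a_k+\ln64+4\ln a_k\le4a_k$. For $t+1\ge2^k$ we have $b_t\ge Nra_k^4$. Thus the iterations with $2^k\le t+1<2^{k+1}$ contribute at most $64f_0/a_k^2$ to $\sum_t\E D_t$. Since $\sum_{k\ge0}a_k^{-2}\le0.6$, the whole sum is at most $40f_0$. Now use \eqref{eq:split} and Lemma~\ref{lem:descent}.

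Summability of the means implies $\sum_tS(\Y^t)<\infty$ almost surely. The last assertion follows by summing over $\lfloor T/2\rfloor\le t<T$.

(c) By (a), the chosen iterate has $\E S\le(2e^{0.1}+0.02)\eps^2f_0/20\le0.12\,\eps^2f_0$. By Lemma~\ref{lem:descent}, the nonnegative variable $\sup_tf(\Y^t)-f_0$ has mean at most $0.11f_0$. Markov's inequality bounds the total failure probability by $0.23$. Finally, $d\le\min\{I,M+r\}$ and $r\le M$, so each of the $T$ entry batches has size $O(rT\min\{I,M\})$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

We first record a stopped form of \eqref{eq:split}, which is used for both variants. Let $\tau$ be the first iteration in which a specified failure occurs, with $\tau=T$ if there is none, and suppose that \eqref{eq:pyth} holds for $t<\tau$. The event $\{t\le\tau\}$ is determined before $n_t$ is drawn. Also $\fn{EQ}^2\le2f(\Y^\tau)$ at iteration $\tau$. Hence \eqref{eq:psi} gives
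\begin{equation}\label{eq:stop}
\E\sum_{t<T,\ t\le\tau}S(\Y^t)\le N\,\E\Big[2\Psi_\tau+\sum_{t<\tau}D_t\Big].
\end{equation}

\emph{The bases.} Use \eqref{eq:par}, and put $\eta=1/T$ and $d=\lceil C_0MN\ln(2I)\rceil$ for a large absolute constant $C_0$. Call mode $n$ \emph{long} if $I_n>d$. We store each core as $G_n=F_nC_n$. For a mode that is not long, $F_n=\Id$ and no fibers are read.

For a long mode, let $z_j$ be the columns of $Z=E_n^0$, and put $y_j=z_j/\|z_j\|_2$ when $z_j\ne0$. Let $g_j\sim\mathcal N(0,\Id/I_n)$ be independent vectors, generated when first needed. The matrix $F_n$ consists of an orthonormal basis $U^0$ of $\range(G_n^0)$, followed by the vectors $y_j+\eta g_j$ for the distinct sampled $j$ with $z_j\ne0$. Every $F_n$ has at most $d$ columns.

Fix a set of at most $M$ indices of nonzero columns. Let $\Gamma$ have the corresponding $g_j$ as columns, and let $\Pi$ project onto the orthogonal complement of $U^0$ and the corresponding $y_j$. Its rank is at least $I_n-2M$. By Lemma~\ref{lem:gauss} with $x=\sqrt{I_n}/4$,
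\begin{equation}\label{eq:g}
\|\Gamma\|_2\le2,\qquad \sigma_{\min}(\Pi\Gamma)\ge\tfrac12,
\end{equation}
except with probability $2e^{-I_n/32}$. There are at most $N(I^N+1)^M$ choices of mode and set. For large $C_0$, \eqref{eq:g} therefore holds for all of them with probability at least $0.99$. From now on we condition on Gaussian vectors with this property.

Let $x=F_n\binom uv$, where $u$ holds the coefficients of $U^0$. Then $\|x\|_2\ge\|\Pi x\|_2\ge\eta\|v\|_2/2$ and $\|u\|_2\le\|x\|_2+(\sqrt M+2)\|v\|_2$. Thus $\sigma_{\min}(F_n)\ge\eta/(9\sqrt M)$. Since $\|F_n\|_2\le4\sqrt M$, the condition number of $F_n$ is at most $\kappa=36M/\eta$. Consequently, in every mode,
\[
\ell_i(F_n)\le d\kappa^2p_n(i),\qquad p_n(i)=\|F_n(i,:)\|_2^2/\fn{F_n}^2 .
\]

\emph{The sketches.} The columns of $A_n$ lie in $\bigotimes_{k\ne n}\range(F_k)$. Leverage scores increase with the subspace and multiply under tensor products. So the leverage scores of both $\range(A_n)$ and $\range(F_n)\otimes\range(A_n)$ are at most $\Lambda p$, where $\Lambda=(d\kappa^2)^N$ and $p$ is the corresponding product of the distributions $p_k$.

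Let $V$ be an orthonormal basis of either subspace; it has at most $dr$ columns. Let the matrix $\Omega$ sample $s=\lceil800T\Lambda dr\rceil$ coordinates independently from $p$, scaling each by $(sp)^{-1/2}$. Computing second moments gives
\begin{equation}\label{eq:sk}
\E\fn{V^\top\Omega^\top\Omega V-\Id}^2\le\frac{\Lambda dr}s,\qquad
\E\|V^\top\Omega^\top\Omega y\|_2^2\le\frac\Lambda s\|y\|_2^2\quad\text{if }V^\top y=0 .
\end{equation}
Call $\Omega$ \emph{good} if $\|V^\top\Omega^\top\Omega V-\Id\|_2\le1/2$. This fails with probability at most $1/(200T)$.

\emph{The iteration.} After drawing the mode, perform two steps.
\begin{enumerate}
\item Draw a sketch for $\range(A)$, and skip the iteration if $\Omega A=0$. Put
$\tilde\ell_j=A(j,:)(A^\top\Omega^\top\Omega A)^\dagger A(j,:)^\top$.
If the mode is long, propose $j\sim p$ and accept it with probability $\min\{1,\tilde\ell_j/(2\Lambda p(j))\}$, until $b$ indices have been accepted. Read their fibers and extend $F_n$, padding $C_n$ with zero rows.
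\item Draw a new sketch for $\range(F_n)\otimes\range(A)$. Find $C$ minimizing $\|\Omega\operatorname{vec}(E-F_nCA^\top)\|_2$, and replace $C_n$ by $C_n-C$.
\end{enumerate}
The output is a uniformly chosen iterate. Let $\tau$ be the first iteration with a sketch that is not good, so that $\Pr(\tau<T)\le0.01$. For the analysis, stop the process at that sketch.

\emph{Accuracy.} A good sketch in step 1 gives $\frac23\ell_j(A)\le\tilde\ell_j\le2\ell_j(A)$. An accepted index then has distribution $q(j)\ge\ell_j(A)/(3r)$ and needs at most $3\Lambda$ proposals on average.

Let $U$ be an orthonormal basis of $\range(F_n)$; it is used only in the analysis. For a long mode, let $Z'$ have columns $z_j+\eta\|z_j\|_2g_j$. By \eqref{eq:g}, $\fn{Z'-Z}\le2\eta\fn Z$ and $\fn{Z'}\le2\fn Z$. The sampled columns of $Z'$ lie in $\range(U)$, and \eqref{eq:out} still holds. Hence
\[
D_t\le2\fn{(\Id-UU^\top)Z'Q}^2+16\eta^2f_0 .
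\]
For the other modes $D_t=0$. Lemma~\ref{lem:span}, applied to $Z'$ with $V_t=\sqrt{b/(3r)}\,Q$ for those $t<\tau$ that use mode $n$ and $V_t=0$ otherwise, yields
\[
\E\sum_{t<\tau}D_t\le\Big(\frac{96Nr\ln^2(10M)}b+\frac{16}T\Big)f_0\le0.9f_0 .
\]

In step 2 the new residual has the form $E-U\widehat B_tQ^\top$. For a good sketch, the normal equations give
\[
\operatorname{vec}(\widehat B_t-B_t)=(V^\top\Omega^\top\Omega V)^{-1}V^\top\Omega^\top\Omega y,\qquad V=Q\otimes U,\quad y=\operatorname{vec}(E-UB_tQ^\top).
\]
By \eqref{eq:sk}, on $\{t\le\tau\}$ the conditional mean of $\fn{\widehat B_t-B_t}^2\mathbf 1_{t<\tau}$ is at most $8\Lambda f(\Y^t)/s\le2f(\Y^t)/(200T)$. The recursion in the proof of Lemma~\ref{lem:descent}, applied to $\Psi_{\min\{t,\tau\}}$, gives $\E\Psi_\tau\le e^{1/200}f_0$.

Thus \eqref{eq:stop} is at most $3Nf_0$. By Markov's inequality, the event that $\tau=T$ and the output has $S>\eps^2f_0$ has probability at most $0.15$. The event that $\tau=T$ and the output has $f>2f_0$ has probability at most $0.01$. Abort the run if it makes more than $300\Lambda M$ proposals. This happens before a bad sketch with probability at most $0.01$. All the failure probabilities sum to less than $1/4$.

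\emph{Cost.} The initial bases cost $O(NIr^2)$ operations. Forming one column $z_j$, perturbing it, and tabulating the partial sums of its squared entries costs $O(Ir)$, apart from the computation of one row of $A_n^0$. Forming the output cores $F_nC_n$ costs $O(MIr)$. With the tables, drawing from or evaluating $p_n$ costs $O(d+\log I)$. A row of $A$ or an entry of $E$ needs only one row of each $F_k$. Hence all remaining work, including the entries read in step 2, is polynomial in $d$ and $\Lambda$, and so is bounded by $L$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}\label{app:reuse}

\emph{The method.} Take $T$ from \eqref{eq:par}, $\gamma=16N\ln(1+TI^N)$ and $\zeta=\nu_-/\sqrt{4TIr}$. Let $\Theta$ consist of the multiples of $\zeta$ of modulus at most $3\nu_++\zeta$. For each mode $n$ and row $i$, run an independent copy of the mechanism of Lemma~\ref{lem:median}, with $k=Tr$, $\beta=1/(10NI)$ and $\omega$ uniform on $[0,1]^{J_n}$.

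At iteration $t$ with mode $n$, put $Z=E_n^0$ and
\[
w_t(j)=\frac1{J_n}+\sum_{u\le t:\ n_u=n}\ell_j(A_n^u),\qquad \pi_t(j)=\min\{1,\gamma w_t(j)\}.
\]
For each row $i$ and each column $v$ of $Q$, submit to mechanism $(n,i)$ the function
\[
\varphi(\omega)=\sum_j\frac{Z(i,j)v_j}{\pi_t(j)}\,\mathbf 1\{\omega_j\le\pi_t(j)\},
\]
rounded to the nearest point of $\Theta$. The answers form an estimate of $ZQ$. Adding the known matrix $(\TR(\Y^t)-\TR(\Y^0))_{[n]}Q$ gives an estimate $\widehat B_t$ of $B_t=EQ$. Update
\[
G\leftarrow G-\widehat B_tQ^\top A(A^\top A)^\dagger ,
\]
and output a uniformly chosen iterate. Then \eqref{eq:pyth} holds with $U=\Id$, and $D_t=0$.

\emph{Accuracy.} For a fresh $\omega$, the variable $\varphi$ has mean $\mu=Z(i,:)v$ and variance
\[
\sigma^2\le\sum_j\frac{Z(i,j)^2v_j^2}{\gamma w_t(j)} .
\]
Since $v_j^2\le w_t(j)$, both $|\mu|$ and $\sigma$ are at most $\nu_+$. By Chebyshev's inequality, the rounded variable is within $2\sigma+\zeta$ of $\mu$ with probability at least $3/4$. Every answer that satisfies the conclusion of Lemma~\ref{lem:median} is therefore within $2\sigma+\zeta$ of $\mu$.

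The queries to a given mechanism depend on its samples only through its earlier answers, so the lemma applies to each mechanism. Let $\tau$ be the first iteration with an answer that violates its conclusion. A union bound gives $\Pr(\tau<T)\le0.1$. The ratios $\ell_j(A)/w_t(j)$ sum, over the iterations of one mode, to at most $\ln(1+TJ_n)$. Summing $(2\sigma+\zeta)^2\le8\sigma^2+2\zeta^2$ over all answers gives
\[
\sum_{t<\tau}\fn{\widehat B_t-B_t}^2\le\frac{16Nf_0\ln(1+TI^N)}\gamma+2TIr\zeta^2\le2f_0 .
\]
Hence $\Psi_\tau\le2f_0$, and $f(\Y^t)\le2f_0$ for $t\le\tau$. The right side of \eqref{eq:stop} is at most $4Nf_0$. By Markov's inequality, the output fails to be $\eps$-stationary with probability at most $0.1+0.2<1/3$.

\emph{Cost.} Fix a mechanism and one of its $K$ samples $\omega$. Entry $(i,j)$ is needed for this sample only when $\omega_j$ lies below the current threshold $\pi(j)$, which we take to be zero before the first query. The thresholds are nondecreasing, and their sum never exceeds $P=\gamma(1+Tr)$.

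The run depends on $\omega$ only through comparisons with these thresholds. So, given the past, a coordinate that is still above its threshold is uniform on $(\pi(j),1]$. If $\pi(j)\le1/2$, raising the threshold by $h$ captures it with probability at most $2h$. Such captures number at most $2P$ in expectation. At most $2P$ thresholds ever exceed $1/2$. The expected number of entries read is thus at most $4PKNI$. Since $K=\widetilde O(\sqrt{Tr})$, this is $\widetilde O(Ir^{3/2}\eps^{-3})$ for fixed $N$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The family.} Here $r=R^2$. Choose positive integers $m_2,m_N\le\lfloor I/R\rfloor$ and $m_3,\dots,m_{N-1}\le I$ whose product $m$ satisfies
\[
\min\Big\{\frac{I^{N-1}}{4r},\frac1{16\eps^2}\Big\}\le m\le\frac1{8\eps^2}.
\]
To find them, start with all factors equal to one and increase them one unit at a time. Each increase at most doubles the product, and the largest possible product is at least $I^{N-1}/(4r)$.

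For $a=1,\dots,R$, set
\begin{align*}
\G_2^0(i)&=e_ae_1^\top &&\text{for }(a-1)m_2<i\le am_2,\\
\G_k^0(i)&=e_1e_1^\top &&\text{for }i\le m_k,\ 2<k<N,\\
\G_N^0(i)&=e_1e_a^\top &&\text{for }(a-1)m_N<i\le am_N,
\end{align*}
and let the other slices of these cores be zero. The columns of $A_1^0$ are then the indicator vectors of $r$ disjoint sets of size $m$. So $Q^0=A_1^0/\sqrt m$ has orthonormal columns.

Put $K=Irm$ and $G_1^0=20K\,U/\sqrt m$, where $U\in\R^{I\times r}$ has orthonormal columns. The initial model has unfolding $Y^0=20K\,U(Q^0)^\top$. Let $X_{[1]}=Y^0+Z$, where $Z$ has independent uniform signs in the $rm$ columns belonging to these sets, and zeros elsewhere. Then $f_0=K/2$ for every choice of signs, and the budget in the theorem is at most $K/2$.

\emph{A stationary point estimates $ZQ^0$.} Let $\Y$ be $\eps$-stationary. Put $Y=\TR(\Y)_{[1]}$ and $E=Y-X_{[1]}$, and let $P$ project onto the range of the first subchain matrix of $\Y$. Then
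\[
\fn{EP}^2\le\eps^2K/2\le Ir/16,\qquad \fn E\le\sqrt{2K},\qquad \fn{Y-Y^0}\le3\sqrt K .
\]
Since $Y(\Id-P)=0$, we have $20K\fn{(\Id-P)Q^0}=\fn{(Y^0-Y)(\Id-P)}\le3\sqrt K$. Therefore
\begin{equation}\label{eq:est}
\fn{(Y-Y^0)Q^0-ZQ^0}=\fn{EQ^0}\le\fn{EP}+\fn E\fn{(\Id-P)Q^0}\le\frac{\sqrt{Ir}}4+\frac{3\sqrt2}{20}<\frac{\sqrt{Ir}}2 .
\end{equation}

\emph{Such an estimate needs more than $K/2$ entries.} Condition on the internal randomness of the algorithm and on the entries it reads. The output is then fixed, and the unread signs, at least $K/2$ of them, remain independent and uniform. Let $\Xi\in\R^{I\times r}$ be their contribution to $ZQ^0$. Its entries are independent, and each is a sum of $u\le m$ signs divided by $\sqrt m$. The square of such an entry has mean $u/m$ and variance $2u(u-1)/m^2\le2$. Hence $\fn\Xi^2$ has mean at least $Ir/2$ and variance at most $2Ir$. Chebyshev's inequality gives
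\[
\Pr\big(\fn\Xi\ge\sqrt{Ir}/2\big)\ge1-\frac{32}{Ir}\ge0.68 .
\]

By \eqref{eq:est}, success requires $\fn{W-\Xi}<\sqrt{Ir}/2$ for a matrix $W$ that is fixed by the conditioning. If $\fn\Xi\ge\sqrt{Ir}/2$, this cannot hold for both $\Xi$ and $-\Xi$, which are equally likely. The failure probability, averaged over the family, is thus at least $0.34$. It therefore exceeds $1/3$ for some member. \qed

\end{document}
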